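# The complexity of pure Nash equilibria in limsup games as a function of the communication graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider concurrent games in which players see the visited vertices, and the actions and messages of their neighbours in a communication graph $G$. We ask which graphs make pure Nash equilibria hard to compute. Transition tables list the allowed moves explicitly, and payoffs are limsup payoffs, which include Büchi objectives. We define an integer $\kappa(G)$ from the distances in $G$. For fixed $G$, constrained existence can be decided in time $M^{\kappa(G)}|V|^{O(1)}$ on games with $|V|$ vertices and at most $M$ moves per vertex. Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal for every graph with $\kappa(G)\ge2$. When $G$ is part of an input of size $N$, we give an algorithm running in time $N^{(1+o(1))\log N/\log\log N}$. Under SETH, the constant $1$ cannot be lowered.

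## 1 Introduction

In a concurrent game on a graph, the players repeatedly choose actions, which jointly determine the next vertex. A play is the outcome of a pure Nash equilibrium when every player who leaves it can be punished by the others. How hard this is to decide depends on what the punishers know about the deviator.

Two extreme cases have been studied in detail. Invisible actions are handled by the suspect game of [2], which gives polynomial-time algorithms for Büchi objectives and limsup payoffs, for any number of players. Visible actions are handled by the deviator game of [5]. Public signals are treated in [1].

Bouyer and Thomasset [3], inspired by [13], interpolate between the extremes using a communication graph. They prove that it suffices to spread the name of the deviator, and they derive a two-player epistemic game. With $n$ players, they bound the number of choices of Eve in a state of this game by $|\mathrm{Act}|^{n^2}$, and remark that this number seems hard to reduce. Their analysis also limits the number of suspects to $\log N$ on inputs of size $N$, so exhaustive search takes time $N^{\log N+O(1)}$. Neither bound depends on the graph.

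We ask how the cost of computing equilibria depends on the graph. For explicit transition tables and limsup payoffs, we obtain the following answers.

- Every graph $G$ has an exponent $\kappa(G)$. The problem on $G$ can be solved in time $M^{\kappa(G)}|V|^{O(1)}$. If $\kappa(G)\ge2$, lowering this exponent is equivalent to lowering the exponent of exhaustive search for set cover with $\kappa(G)$ sets, which would refute SETH.
- Under the Exponential Time Hypothesis (ETH), a class of graphs admits a polynomial-time algorithm exactly when $\kappa$ is bounded on it.
- The problem on all graphs can be solved in time $N^{(1+o(1))\log N/\log\log N}$, and under SETH the leading constant is optimal. Under ETH, the problem is neither polynomial nor NP-hard.
- If messages are forbidden, a variant raised in the conclusion of [3], the problem becomes PSPACE-hard.

The empty graph and the complete graph both have exponent $1$. Yet a complete graph together with one isolated player already gives the worst case.

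Classifications by graph structure exist for one-shot graphical games [10, 11], where the graph describes payoffs rather than information. Quasi-polynomial lower bounds are known for approximate mixed equilibria [4], whereas our equilibria are exact and pure. We borrow the component recursion of [14, 2], the splitting of variables into blocks used in [12], sunflower pruning [7, 6], and a listing argument from [15].

Section 2 recalls the model. Section 3 reduces the problem to one round of a modified epistemic game. Section 4 treats fixed graphs, and Section 5 treats graphs given in the input. The proofs are in the appendix.

## 2 Definitions

Logarithms are in base $2$.

### 2.1 Games and communication graphs

A game has a finite set $V$ of vertices, an initial vertex $v_0$, and a set $P$ of $n$ players. Player $a$ has a finite nonempty set $\mathrm{Allow}(v,a)$ of actions at $v$. The *moves* at $v$ form the set $\mathrm{Mov}(v)=\prod_a\mathrm{Allow}(v,a)$, and the move $m$ leads to the vertex $\mathrm{Tab}(v,m)$. We write $\mathrm{Succ}_d(v,m)$ for the set of vertices $\mathrm{Tab}(v,m')$ such that $m'\in\mathrm{Mov}(v)$ agrees with $m$ outside player $d$.

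Each player $a$ has a reward function $r_a:V\to\mathbb N$, and her payoff on $v_0v_1\cdots$ is $\limsup_i r_a(v_i)$. Rewards in $\{0,1\}$ give Büchi objectives. In our constructions, unspecified rewards are $0$, a player not mentioned at a vertex has a single action there, and a *sink* has one move, which is a loop.

A *communication graph* $G$ is a directed graph on $P$. In each round, every player chooses an action and a message in $\{0,1\}^*$. The choice of $a$ is a function of the vertices visited so far, and of the earlier actions and messages of herself and of the players $b$ with $b\to a$. A profile of such strategies is a *(Nash) equilibrium* if no player can increase her payoff by changing only her own strategy.

We write $\mathrm{dist}(d,a)\in\mathbb N\cup\{\infty\}$ for the distance from $d$ to $a$. For $t\ge1$, we set
$$\mathrm{Far}_t(a)=\{d\in P\mid \mathrm{dist}(d,a)>t\}.$$
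These are the players whose name cannot reach $a$ within $t$ rounds. The set is constant for $t\ge n$, so we count time up to $n$ only, and put $t^+=\min(t+1,n)$.

### 2.2 An example

Let $\mathcal F$ be a nonempty family of subsets of $U=\mathbb Z/u\mathbb Z$. There are four players $d_1,d_2,a,y$, and the edges of $G$ are $d_1\to a$ and $d_2\to a$.

At $v_0$, players $d_1$ and $d_2$ each play a bit. Equal bits lead to a sink, and different bits lead to $v_1$. At $v_1$, player $a$ chooses $F\in\mathcal F$, while $d_1$ and $d_2$ choose elements of $U$, with sum $j$. If $j\in F$, the play goes to a sink. Otherwise it goes to $c_j$, where $y$ must award payoff $1$ to one of $d_1,d_2$.

Is there an equilibrium in which everyone gets $0$? If $d_i$ deviates at $v_0$, then $a$ sees it and answers with some set $F_i$. The deviator can then reach every $c_j$ with $j\notin F_i$. Player $y$ sees only the vertex, so she has a safe choice at $c_j$ exactly when one of the two suspects cannot reach it. Both deviations can therefore be punished if and only if two sets of $\mathcal F$ cover $U$.

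The difficulty is that $a$ chooses her two answers separately, while $y$ needs them to fit together.

### 2.3 The epistemic game

We recall the part of the epistemic game of [3] that follows a deviation. A *position* is a triple $(v,D,t)$, where $D\subseteq P$ is the set of suspects and $1\le t\le n$. An *action* of Eve is a map $f:D\to\mathrm{Mov}(v)$ such that
$$f(d)(a)=f(d')(a)\quad\text{whenever } d,d'\in D\cap\mathrm{Far}_t(a).\tag{1}$$
Adam then chooses a vertex $v'$. The next position is $(v',\mathrm{Susp}(v,f,v'),t^+)$, where
$$\mathrm{Susp}(v,f,v')=\{d\in D\mid v'\in\mathrm{Succ}_d(v,f(d))\}.$$
Given $p\in\mathbb N^P$, Eve *wins for $p$* if every player $d$ who remains a suspect forever gets at most $p_d$. In particular she wins if Adam empties the set of suspects. For a move $m$, we write $\mathrm{Susp}(v,m,v')=\{d\in P\mid v'\in\mathrm{Succ}_d(v,m)\}$.

The next statement is the main theorem of [3, Section 4.3], specialised to limsup payoffs, with states described as in [3, Appendix C].

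**Theorem 1 (Bouyer and Thomasset).** *There is an equilibrium with payoff $p$ if and only if there is a play $v_0m_0v_1m_1\cdots$ with payoff $p$ such that, for every $i$ and every $v'\ne v_{i+1}$, Eve wins for $p$ from $(v',\mathrm{Susp}(v_i,m_i,v'),1)$.*

### 2.4 The problems under study

**Problem 2 (constrained existence).** Given a game, a graph $G$ and vectors $p^-,p^+$, is there an equilibrium whose payoff $p$ satisfies $p^-\le p\le p^+$?

We call this problem $\mathrm{NE}$, and $\mathrm{NE}(G)$ when the graph is fixed. As in [2, Remark 2.2], the table has one entry for each allowed move. We write $N$ for the size of the input and $M=\max_v|\mathrm{Mov}(v)|$. Running times refer to a RAM in which rewards fit in a word.

The problem *$k$-Cover* asks whether a set $U$ is covered by $k$ members, not necessarily distinct, of a list $\mathcal F$ of subsets of $U$.

We use two standard hypotheses on formulas with $\nu$ variables [8]. ETH states that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta\nu})$. SETH states that, for every $\delta<1$, there is $q$ such that $q$-SAT cannot be solved in time $O(2^{\delta\nu})$.

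## 3 Reduction to a one-step problem

The *confusion graph* $H_t$ is the undirected graph on $P$ in which distinct players are adjacent when both belong to $\mathrm{Far}_t(a)$ for some $a$. Each component of $H_{t+1}$ lies in a component of $H_t$.

The *split game* is the epistemic game with one change. Together with $v'$, Adam chooses a component $\Gamma$ of $H_{t^+}$, and the next position is $(v',\mathrm{Susp}(v,f,v')\cap\Gamma,t^+)$.

**Lemma 3.** *For every $p$, Eve wins from the same positions in the epistemic game and in the split game.*

Intuitively, nobody will ever again confuse suspects from different components, so their punishments can be planned separately.

Call $D$ *small* if there is a vertex at which every member of $D$ has at least two actions. As observed in [2, 3], this gives $2^{|D|}\le M$. Let $Q$ be the set of positions with a small set of suspects. There are at most $\sum_v|\mathrm{Mov}(v)|\le N$ small sets. Hence $|Q|\le N^3$, and $|Q|=O(|V|)$ for fixed $G$.

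A set $Y\subseteq Q$ is *downward closed* if it is closed under removing suspects. A *one-step test* takes such a set $Y$ and a position $(v,D,t)\in Q$. It asks whether Eve has an action $f$ such that
$$(v',\mathrm{Susp}(v,f,v')\cap\Gamma,t^+)\in Y\quad\text{for all } v'\in V\text{ and all components }\Gamma\text{ of }H_{t^+}.\tag{2}$$

**Lemma 4.** *$\mathrm{NE}$ can be decided with $|Q|^{O(1)}$ one-step tests and additional time $M\,|Q|^{O(1)}$.*

## 4 The exponent of a communication graph

The *$(a,t)$-classes* partition $P\setminus\{a\}$. They are the singletons $\{d\}$ with $1\le\mathrm{dist}(d,a)\le t$, together with $\mathrm{Far}_t(a)$ if it is nonempty. They represent the cases that $a$ can tell apart at time $t$.

**Definition 5.** The *exponent* $\kappa(G)$ is the largest number of $(a,t)$-classes that meet one component of $H_{t+1}$, over all $a\in P$ and $1\le t\le n$. For $n=1$ we set $\kappa(G)=1$.

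Thus $\kappa$ counts the cases that one player distinguishes now, and that are still linked by confusion one round later. It can be computed in polynomial time. Here are some values.

| Graph on $n$ players | $\kappa$ |
|---|---|
| no edges | $1$ |
| $\mathrm{dist}(d,a)\le2$ for all $d,a$ | $1$ |
| directed cycle, $n\ge5$ | $n-3$ |
| clique and one isolated player, $n\ge3$ | $n-2$ |

**Theorem 6.** *Let $G$ be a communication graph and $\kappa=\kappa(G)$.*

1. *$\mathrm{NE}(G)$ can be solved in time $M^\kappa|V|^{O(1)}$. When $G$ is part of the input, the same algorithm takes time $M^\kappa N^{O(1)}$, with absolute constants.*
2. *Assume $\kappa\ge2$. Then $\mathrm{NE}(G)$ can be solved in time $M^{\kappa-\varepsilon}|V|^{O(1)}$ for some $\varepsilon>0$ if and only if $\kappa$-Cover can be solved in time $|\mathcal F|^{\kappa-\varepsilon'}|U|^{O(1)}$ for some $\varepsilon'>0$. Under SETH, neither is possible.*

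The algorithm enumerates Eve's choices one component at a time. The lower bound extends the example of Section 2.2. In general no single player confuses all the suspects, so the role of $y$ is shared along a spanning tree of a component. Each edge of the tree can punish one of its endpoints. This suffices exactly when at least one suspect is missing.

**Corollary 7.** *Assume ETH. The restriction of $\mathrm{NE}$ to a class of graphs has a polynomial-time algorithm if and only if $\kappa$ is bounded on that class.*

## 5 Complexity analysis for arbitrary graphs

**Theorem 8.**

1. *$\mathrm{NE}$ can be solved in time $N^{(1+o(1))\log N/\log\log N}$.*
2. *Under SETH, it cannot be solved in time $O(N^{(1-\varepsilon)\log N/\log\log N})$ for any $\varepsilon>0$. Under ETH, it cannot be solved in time $N^{o(\log N/\log\log N)}$. Both bounds hold for graphs consisting of a clique and one isolated player.*

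Under ETH, the second item excludes a polynomial-time algorithm and the first excludes NP-hardness.

The factor $\log\log N$ comes from a trade-off. Few suspects can have many actions, because the table lists all their combinations. A suspect with few actions can reach few vertices, and the sunflower lemma then discards almost all the ways of answering her.

**Remark 9.** The lower bounds of Theorems 6 and 8 hold for Büchi games whose only cycles are the loops of sinks, with the constraint that every payoff is $0$. They also hold for the unconstrained existence problem with rewards in $\{0,\dots,4\}$ (Appendix C.3).

Our upper bounds use messages, which make the knowledge of a player depend only on the suspects and the elapsed time. Without messages, knowledge also records who has had a chance to signal through her actions.

**Proposition 10.** *If all messages are required to be empty, $\mathrm{NE}$ is PSPACE-hard, already for Büchi objectives.*

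## 6 Conclusion

For explicit games with limsup payoffs, and under SETH, one graph parameter determines the exponent of the equilibrium problem. The general problem has a quasi-polynomial complexity, which we have determined up to lower-order terms in the exponent.

Two questions remain. The lower bound of Theorem 6 gives most of the actions to one player, and we do not determine the exponent when all action sets have equal size. Also, the proof of Lemma 3 does not depend on the payoffs, but we have not derived tight bounds for parity or mean-payoff objectives.

## References

1. P. Bouyer. Games on graphs with a public signal monitoring. FoSSaCS 2018.
2. P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.
3. P. Bouyer, N. Thomasset. Nash equilibria in games over graphs equipped with a communication mechanism. MFCS 2019. Full version: arXiv:1906.07753.
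4. M. Braverman, Y. K. Ko, O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis. SODA 2015.
5. R. Brenguier. Robust equilibria in mean-payoff games. FoSSaCS 2016.
6. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
7. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
8. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
9. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
10. A. X. Jiang, M. Safari. Pure Nash equilibria: complete characterization of hard and easy graphical games. arXiv:1002.1363, 2010.
11. M. Lampis, Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.
12. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.
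13. J. Renault, T. Tomala. Repeated proximity games. *Int. J. Game Theory* 27, 1998.
14. M. Ummels. The complexity of Nash equilibria in infinite multiplayer games. FoSSaCS 2008.
15. V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix and triangle problems. FOCS 2010.

## Appendix A. Proofs of Section 3

We use the following observation several times. If $f$ is an action on $D$ and $D'\subseteq D$, then $f|_{D'}$ is an action on $D'$, and $\mathrm{Susp}(v,f|_{D'},v')=\mathrm{Susp}(v,f,v')\cap D'$.

### A.1 Proof of Lemma 3

Suppose Eve wins the epistemic game. In the split game she simulates her strategy on the same sequence of vertices, and restricts each action to the current suspects. These form a subset of the simulated suspects, so she wins.

Conversely, let $\zeta$ be a winning strategy in the split game. In the epistemic game, Eve first plays as $\zeta$ does. Suppose that the positions reached after rounds $1,\dots,j$ are $(w_i,D_i,t_i)$.

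For a player $d$, let $\Gamma_i(d)$ be her component in $H_{t_i}$. Let $\pi_j(d)$ be the history of the split game in which Eve follows $\zeta$ and Adam answers $(w_1,\Gamma_1(d)),\dots,(w_j,\Gamma_j(d))$. Components are nested, so $\pi_j(d)$ depends on $d$ only through $\Gamma_j(d)$.

Eve maintains the invariant that $\pi_j(d)$ ends in $(w_j,D_j\cap\Gamma_j(d),t_j)$ for every $d$. It holds for $j=1$. She then plays
$$f(d)=\zeta(\pi_j(d))(d)\qquad(d\in D_j).$$
If $d,d'\in D_j\cap\mathrm{Far}_{t_j}(a)$, then $\pi_j(d)=\pi_j(d')$, so (1) holds for $f$ because it holds for $\zeta(\pi_j(d))$. Moreover, $f$ agrees with $\zeta(\pi_j(d))$ on $D_j\cap\Gamma_j(d)$, and $\Gamma_{j+1}(d)\subseteq\Gamma_j(d)$. The invariant is therefore preserved.

If $d$ remains a suspect forever, the histories $\pi_j(d)$ form an outcome of $\zeta$ with the same vertices, in which $d$ also remains a suspect forever. Hence she gets at most $p_d$. ∎

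### A.2 Proof of Lemma 4

We first compute all the sets $\mathrm{Succ}_d(v,m)$, by grouping the moves that agree outside $d$. This takes time $M|Q|^{O(1)}$.

**Winning positions.** Fix $p$. The set $Q$ is closed under transitions, and it contains every position mentioned in Theorem 1. Let $\mathrm{Good}$ be the set of $(v,D,t)\in Q$ such that $r_d(v)\le p_d$ for all $d\in D$. The suspects stabilise along a play, so Eve wins exactly when the play eventually stays in $\mathrm{Good}$.

This is a co-Büchi condition. Her winning region in the split game is therefore
$$\mu Y.\,\nu Z.\ \big(\mathrm{Pre}(Y)\cup(\mathrm{Good}\cap\mathrm{Pre}(Z))\big),$$
where $\mathrm{Pre}(Y)$ is the set of positions at which some action satisfies (2). The sets $\emptyset$, $Q$ and $\mathrm{Good}$ are downward closed. Union, intersection and $\mathrm{Pre}$ preserve this property, the last by restriction of actions. So the usual iteration needs $O(|Q|^3)$ one-step tests. By Lemma 3, it also gives the winning positions in $Q$ of the epistemic game.

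**The main outcome.** We follow [14] and [2, Section 5.3]. Call $(v,w)$ a *$p$-safe edge* if some move $m$ has $\mathrm{Tab}(v,m)=w$ and Eve wins for $p$ from $(v',\mathrm{Susp}(v,m,v'),1)$ for all $v'\ne w$. A $p$-safe edge is $p'$-safe for every $p'\ge p$.

For nonempty $S\subseteq V$, put $p(S)_a=\max_{v\in S}r_a(v)$. Consider the graph of $p(S)$-safe edges. The *pieces* of $S$ are the strongly connected components of the subgraph induced by $S$ that contain an edge and are reachable from $v_0$ in the whole graph. Call $S$ *realisable* if it is a piece of itself. By Theorem 1, the equilibrium payoffs are exactly the vectors $p(S)$ with $S$ realisable.

Start from $S_0=\{v\mid r_a(v)\le p_a^+\text{ for all }a\}$, and reject if it is empty. Given $S$, output it if it is realisable, and otherwise recurse on its pieces. These are disjoint proper subsets, so there are at most $2|V|$ calls.

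A realisable $S'\subseteq S$ lies in a piece of $S$, since $p(S')\le p(S)$. Hence every realisable subset of $S_0$ lies in an output set. The instance is thus positive if and only if some output $S$ has $p(S)\ge p^-$. ∎

## Appendix B. Proofs of Section 4

### B.1 The upper bound

Consider a one-step test at $(v,D,t)$. The entries $f(d)(d)$ are not constrained by (1) and do not affect (2), so we ignore them. An action then consists of one element of $\mathrm{Allow}(v,a)$ for each player $a$ and each $(a,t)$-class meeting $D$.

Fix a component $\Gamma$ of $H_{t^+}=H_{t+1}$. The part of (2) concerning $\Gamma$ depends only on the restriction of $f$ to $D\cap\Gamma$. The number of such restrictions is at most
$$\prod_a|\mathrm{Allow}(v,a)|^\kappa\le M^\kappa .$$
The *default part* of a restriction is the partial move that gives each player $a$ her action on the class $\mathrm{Far}_t(a)$, when this class meets $D\cap\Gamma$. We enumerate the restrictions, and mark in a table the default parts of those that satisfy (2) for $\Gamma$. The table has at most $M$ entries.

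By (1), restrictions for the different components combine into an action if and only if their default parts extend to a common move. So it remains to run through $\mathrm{Mov}(v)$ and look each move up in the tables.

The test takes time $M^\kappa|Q|^{O(1)}$. With Lemma 4, this proves Theorem 6(1). ∎

### B.2 From set cover to equilibria

Let $\kappa\ge2$. Choose $a$, $t$ and a component $\Gamma$ of $H_{t+1}$ that meets exactly $\kappa$ of the $(a,t)$-classes. Let $T$ be a spanning tree of $\Gamma$ in $H_{t+1}$. For each edge $e$ of $T$, choose a player $w(e)$ such that both endpoints of $e$ lie in $\mathrm{Far}_{t+1}(w(e))$. In particular, $w(e)$ is not an endpoint of $e$.

Given an instance $(U,\mathcal F)$, with $U=\mathbb Z/u\mathbb Z$ and $\mathcal F$ nonempty, we build the following game.

- At $v_0$, every member of $\Gamma$ plays a bit. An even sum leads to the sink $\bot_0$, and an odd sum to $v_1$.
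- For $1\le i<t$, the only move at $v_i$ leads to $v_{i+1}$.
- At $v_t$, every member of $\Gamma$ chooses an element of $U$, and $a$ chooses $F\in\mathcal F$. If $a\in\Gamma$, she makes both choices. Let $j$ be the sum of the elements. The play goes to the sink $\bot$ if $j\in F$, and to $c_j$ otherwise.
- At $c_j$, for every edge $e$ of $T$, player $w(e)$ selects an endpoint of $e$. A player in charge of several edges makes one selection for each. The play goes to the sink $s_A$, where $A$ is the set of members of $\Gamma$ not selected for any edge.

The members of $A$ have reward $1$ at $s_A$. Since $T$ has $|\Gamma|-1$ edges, $A$ is never empty. Below, winning means winning for the zero vector.

**Claim 1.** *Eve wins from $(c_j,D,\tau)$ if $D\subsetneq\Gamma$. She loses from $(c_j,\Gamma,\tau)$ if $\tau\le t+1$.*

*Proof.* If $D\subsetneq\Gamma$, root $T$ outside $D$. For all suspects, Eve uses the move in which every edge selects its child endpoint. Each $d\in D$ is then selected for her parent edge by another player, whatever $d$ does. So she gets $0$.

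Now let $f$ be an action at $(c_j,\Gamma,\tau)$ with $\tau\le t+1$. For an edge $e=\{d,d'\}$, condition (1) says that $w(e)$ selects the same endpoint of $e$ in $f(d)$ and in $f(d')$. Call this endpoint $x(e)$. Some $d\in\Gamma$ differs from all the $x(e)$. The move $f(d)$ then leads to a sink where $d$ has reward $1$ and remains a suspect. ∎

**Claim 2.** *Eve wins from $(v_t,\Gamma,t)$ if and only if $\kappa$ members of $\mathcal F$ cover $U$.*

*Proof.* For an action $f$ and $d\in\Gamma\setminus\{a\}$, let $F_d$ be the set chosen by $a$ in $f(d)$. It depends only on the $(a,t)$-class of $d$. Conversely, any assignment of sets to the $\kappa$ classes comes from an action, in which all the chosen elements of $U$ are $0$.

Such a player $d$ controls the sum, so $d\in\mathrm{Susp}(v_t,f,c_j)$ if and only if $j\notin F_d$. If $a\in\Gamma$, then $a$ is a suspect at $c_j$ as soon as some member of $\mathcal F$ misses $j$. Therefore $\mathrm{Susp}(v_t,f,c_j)=\Gamma$ exactly when $j$ lies in none of the $\kappa$ sets. Eve wins at $\bot$, so Claim 1 concludes the proof. ∎

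Eve wins from $(v_1,\Gamma,1)$ if and only if she wins from $(v_t,\Gamma,t)$. So the play $v_0\bot_0^\omega$ satisfies the condition of Theorem 1 exactly when a cover exists.

Any other play with payoff $0$ goes from $v_t$ to $\bot$, with $a$ choosing some set $F$. If some $j\notin F$ exists, the set of suspects for $c_j$ is $\Gamma$, and Eve loses from $(c_j,\Gamma,1)$. So such a play can satisfy the condition only if $F=U$, which again gives a cover.

An equilibrium with payoff $0$ thus exists if and only if a cover does. For fixed $G$, the game has $|V|=|U|+O(1)$ and $M=O(|\mathcal F|\,|U|^n)$. This proves the "only if" direction of Theorem 6(2).

### B.3 From equilibria to set cover

Assume that $\kappa$-Cover can be solved in time $|\mathcal F|^{\kappa-\varepsilon}|U|^{O(1)}$, with $0<\varepsilon<1$. We speed up the computation of the table of a component $\Gamma$ in B.1.

Put $E=D\cap\Gamma$. Let $b$ be a player with the largest number $L$ of actions at $v$, so that $L\ge|\mathrm{Mov}(v)|^{1/n}$. If $E$ meets fewer than $\kappa$ of the $(b,t)$-classes, there are at most $|\mathrm{Mov}(v)|^\kappa/L$ restrictions, and we enumerate them.

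Otherwise, we enumerate the at most $(|\mathrm{Mov}(v)|/L)^\kappa$ choices for the players other than $b$. It remains to choose actions $x_1,\dots,x_\kappa$ of $b$, one for each class. If $\mathrm{Far}_t(b)$ is among these classes, we number it first.

Call $(v',D')$ *bad* if $D'\subseteq E$ and $(v',D',t^+)\notin Y$. Since $Y$ is downward closed, (2) holds for $\Gamma$ if and only if each bad pair has some $d\in D'$ with $v'\notin\mathrm{Succ}_d(v,f(d))$. For $d=b$ this is already determined, and we discard the pairs it settles. For $d\ne b$ it depends only on the action $x_i$ of the class of $d$.

Take as universe the remaining bad pairs and $\kappa$ markers. For each $i$ and each value of $x_i$, form the set consisting of marker $i$ and the pairs settled by this value. The successful choices are exactly the covers by $\kappa$ sets. The universe has size $O(|V|)$.

To fill the table, it suffices to find all the values of $x_1$ that occur in a cover. As in [15], cut each of the $\kappa$ lists of values into $\lceil L^{1/\kappa}\rceil$ groups of size $O(L^{1-1/\kappa})$. For each of the $O(L)$ tuples of groups, repeat the following while it contains a cover: find the value $x_1$ of one by binary search, record it, and delete it from the first list.

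There are at most $L$ deletions, hence $O(L\log(2L))$ calls to the cover algorithm. They take total time
$$L\log(2L)\cdot L^{(1-1/\kappa)(\kappa-\varepsilon)}|V|^{O(1)}=O(L^{\kappa-\varepsilon/3})\,|V|^{O(1)}.$$
In both cases the table is computed in time $M^{\kappa-\varepsilon/(3n)}|V|^{O(1)}$. The rest of B.1 is linear in $M$, so Lemma 4 gives the "if" direction of Theorem 6(2).

### B.4 End of the proofs of Theorem 6 and Corollary 7

We recall the reduction from satisfiability to $\kappa$-Cover (see [12]). Split the $\nu$ variables of a $q$-CNF into $\kappa$ blocks of size at most $\lceil\nu/\kappa\rceil$. Let $U$ consist of the clauses and one marker for each block. For each assignment of a block, put in $\mathcal F$ the set formed by the marker of the block and the clauses that the assignment satisfies.

Covers by $\kappa$ sets correspond to satisfying assignments, and $|\mathcal F|=O(2^{\nu/\kappa})$. An exponent $\kappa-\varepsilon$ would therefore solve $q$-SAT in time $2^{(1-\varepsilon/\kappa)\nu}\nu^{O(1)}$ for every $q$, contradicting SETH. This completes the proof of Theorem 6.

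If $\kappa$ is bounded on a class, Theorem 6(1) gives a polynomial-time algorithm. Conversely, suppose that the class has an $O(N^c)$ algorithm. For each fixed $G$ in the class with $\kappa(G)\ge2$, the reduction above and B.2 solve 3-SAT in time $2^{c\nu/\kappa(G)}\nu^{O(1)}$. Under ETH, $\kappa$ must be bounded on the class. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 8(1)

A *sunflower* is a family of sets whose pairwise intersections are all equal to one set, its *core*. We use the following form of the sunflower lemma [7], [6, Section 2.6]. Among more than $i!\,(r-1)^i$ distinct sets of size $i\ge1$, one can find a sunflower with $r$ members in polynomial time.

By Lemma 4, it suffices to solve a one-step test at $(v,D,t)$. For $v'\in V$, let $\mathcal W(v')$ be the family of sets $D'\subseteq D$ such that $(v',D'\cap\Gamma,t^+)\in Y$ for all components $\Gamma$ of $H_{t^+}$. This family is closed under subsets. We seek an action $f$ with $\mathrm{Susp}(v,f,v')\in\mathcal W(v')$ for all $v'$.

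Assume that $N$ is large, and put $\ell=\log N$ and $s=\lfloor\ell/(\log\ell)^3\rfloor$. Recall that $|D|\le\ell$. Call a suspect *heavy* if she has more than $s$ actions at $v$, and *light* otherwise. Since $|\mathrm{Mov}(v)|\le N$, the number $h$ of heavy suspects satisfies
$$h\le\ell/\log s=(1+o(1))\,\ell/\log\ell .$$

**Heavy suspects.** A map $f$ satisfies (1) if and only if there is a move $m$ such that each $f(d)$ is *compatible* with $m$, meaning that $f(d)(a)=m(a)$ whenever $d\in\mathrm{Far}_t(a)$. We enumerate $m$ and compatible moves $f(d)$ for the heavy suspects. There are at most $N^{h+1}$ possibilities. Fix one, and let $B(v')$ be the set of heavy $d$ with $v'\in\mathrm{Succ}_d(v,f(d))$.

**Light suspects.** For light $d$, let $\mathcal R_d$ be the family of sets $\mathrm{Succ}_d(v,f(d))$, as $f(d)$ ranges over the compatible moves. These sets have size at most $s$. We need sets $R_d\in\mathcal R_d$ such that
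$$B(v')\cup\{d\text{ light}\mid v'\in R_d\}\in\mathcal W(v')\quad\text{for all }v'.\tag{3}$$
Put $K=|D|\,s\le\ell^2$. We prune each family $\mathcal R_d$ in two stages.

(i) Delete every set containing a vertex $v'$ with $B(v')\cup\{d\}\notin\mathcal W(v')$.

(ii) While there are more than $i!\,(K+1)^i$ sets of some size $i$, find a sunflower with $K+2$ members and delete one of them.

Sets deleted in (i) occur in no solution, because $\mathcal W(v')$ is closed under subsets.

We check that a deletion in (ii) preserves solvability. Suppose that a solution uses the deleted set $R$ as $R_d$. Let $X$ be the union of the sets chosen for the other light suspects, minus $R$. Then $|X|\le K$, and $X$ misses the core. Outside the core, the other $K+1$ members of the sunflower are disjoint, so one of them, $R'$, misses $X$.

Replace $R$ by $R'$. If $v'\notin R'\setminus R$, the set in (3) does not grow. If $v'\in R'\setminus R$, then $v'\notin X$, so no other light suspect has $v'$ in her set. The set in (3) is then $B(v')\cup\{d\}$, which lies in $\mathcal W(v')$ because $R'$ survived (i). So we still have a solution.

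**Running time.** After pruning, $|\mathcal R_d|\le s\cdot s!\,(K+1)^s=2^{O(s\log\ell)}$. We try all the remaining combinations. Their number is
$$2^{O(\ell s\log\ell)}=N^{O(\ell/(\log\ell)^2)}.$$
The total time is $N^{h+O(1)+O(\ell/(\log\ell)^2)}\le N^{(1+o(1))\ell/\log\ell}$. ∎

### C.2 Proof of Theorem 8(2)

We use the sparsification lemma [9]. For all $q$ and $\delta>0$, there is an integer $c$ with the following property. A $q$-CNF on $\nu$ variables can be rewritten, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ $q$-CNFs on the same variables, in each of which every variable occurs in at most $c$ clauses.

Let $\varphi$ be one of these formulas, which we may assume has no empty clause. Let $k$ be the least integer with $k(k-1)\lfloor\log k\rfloor\ge\nu$, so that $\nu=(1+o(1))k^2\log k$. Split the variables into blocks $X_1,\dots,X_k$ of size at most $(k-1)\lfloor\log k\rfloor$.

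Put $s=ck\lfloor\log k\rfloor$. At most $s$ clauses contain a variable of $X_i$. For each $i$, we number these clauses starting from $1$. Since $s\ge k$, we can also fix a surjection $\theta_i$ from $\{1,\dots,s\}^{k-1}$ onto the assignments of $X_i$.

**The game.** The players are $1,\dots,k$ and $z$, who form a clique, and an isolated player $y$.

- At $v_0$, players $1,\dots,k$ each play a bit. An even sum leads to the sink $\bot_0$, and an odd sum to $v_1$.
- At $v_1$, player $z$ names some $i\in\{1,\dots,k\}$. Each of the players $1,\dots,k$ chooses a number in $\{1,\dots,s\}$, and chooses whether to protest. The next vertex is determined as follows.
  - If a player other than $i$ protests, the play goes to the sink $\top$.
  - Otherwise, let $\alpha$ be the image under $\theta_i$ of the numbers of the $k-1$ players other than $i$. If the number of player $i$ designates a clause $C$ in the list of $X_i$, and $\alpha$ makes no literal of $C$ true, the play goes to $c_C$.
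  - In all other cases the play goes to the sink $\bot$.
- At $c_C$, player $y$ chooses an index $i$ such that $C$ contains a variable of $X_i$, and the play goes to the sink $g_i$.

Player $i$ has reward $1$ at $\top$ and at $g_i$. Player $z$ has reward $1$ at every sink except $\bot_0$. The only plays with payoff $0$ are thus those ending in $\bot_0$.

Each number serves two purposes. It designates a clause when its player is named, and it encodes part of an assignment otherwise. This is what makes the constant tight.

**Correctness.** Suppose that $\beta$ satisfies $\varphi$. Let everyone play $0$ at $v_0$. If $i$ deviates there, the whole clique sees it. Then $z$ names $i$, and the other numbered players encode $\beta|_{X_i}$ without protesting. At $c_C$, player $y$ chooses a block on which $\beta$ makes a literal of $C$ true. The deviator $i$ cannot reach $\top$, and she can reach $c_C$ only when $y$ does not choose $i$ there. So this is an equilibrium with payoff $0$.

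Conversely, take an equilibrium with payoff $0$, and let $i$ flip her bit at $v_0$. Player $z$ must name $i$, since otherwise $i$ would protest and gain. No other player protests, since this too would give $i$ payoff $1$. Let $\alpha_i$ be the assignment of $X_i$ that the others encode.

As $y$ is isolated, her choice $i(C)$ after $v_0v_1c_C$ does not depend on the deviator. Player $i(C)$ must be unable to reach $c_C$, so $\alpha_{i(C)}$ makes a literal of $C$ true. The union of the $\alpha_i$ therefore satisfies $\varphi$.

**Size.** There are $k(2s)^k$ moves at $v_1$, and the input has size $N=(2s)^k\nu^{O(1)}$. Hence $\log N=(1+o(1))k\log k$ and $\log\log N=(1+o(1))\log k$. It follows that
$$\frac{(\log N)^2}{\log\log N}=(1+o(1))\,\nu,$$
and that the game is built in time $2^{o(\nu)}$.

An algorithm with running time $O(N^{(1-\varepsilon)\log N/\log\log N})$, where $0<\varepsilon<1$, would solve $q$-SAT in time $2^{(\delta+1-\varepsilon+o(1))\nu}$ for every $q$. With $\delta=\varepsilon/2$, this contradicts SETH. An algorithm with running time $N^{o(\log N/\log\log N)}$ would solve 3-SAT in time $2^{(\delta+o(1))\nu}$ for every $\delta>0$, contradicting ETH. ∎

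### C.3 Proof of Remark 9

The first assertion follows by inspection of B.2 and C.2. For the second we use the usual matching-pennies gadget.

In either game, give everyone reward $2$ at $\bot_0$. Replace every other sink, with reward vector $r$, by a vertex where two fixed players play matching pennies. This vertex leads to two sinks with reward vector $3r$, plus a bonus of $1$ for the winner.

No equilibrium outcome visits such a vertex, since the loser would change her coin. So every equilibrium ends in $\bot_0$. A player $d$ who deviates from this outcome gets more than $2$ exactly when she reaches a former sink with $r_d=1$.

Hence the new game has an equilibrium if and only if all deviations from $v_0\bot_0^\omega$ can be punished in the old game. By B.2 and C.2, this happens exactly for positive instances. The size grows by a constant factor. ∎

### C.4 Proof of Proposition 10

We reduce from the truth of quantified Boolean formulas in prenex conjunctive normal form. The players are $d_0,d_1,e$, one player for each literal, and one player for each clause. There is an edge from $d_0$ to each literal, and from each literal to the clauses containing it.

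- At $v_0$, players $d_0$ and $d_1$ each play a bit. Equal bits lead to the sink $\bot_0$.
- Otherwise the variables are set in the order of the prefix. An existential variable is set by $e$. A universal variable is set by the sum modulo $2$ of bits played by $d_0$ and $d_1$.
- After each choice, the play visits a vertex $v_\lambda$ for the literal $\lambda$ just made true. There, player $\lambda$ has two actions, with the same successor.
- Finally, $d_0$ and $d_1$ each choose a residue modulo the number of clauses, and the sum designates a clause $C$. At $v_C$, player $C$ chooses one of two sinks $g_0,g_1$.

At $g_i$, players $d_i$ and $e$ have reward $1$. The table has polynomial size, and payoff $0$ means reaching $\bot_0$.

Suppose that the formula is true. Let $d_0$ and $d_1$ play equal bits, and let $e$ follow a winning existential strategy. After a deviation at $v_0$, every literal player knows the deviator, because she sees $d_0$. At $v_\lambda$, player $\lambda$ signals the deviator through her action. The final clause contains a true literal, so its player has seen a signal, and she rewards the other suspect. This is an equilibrium with payoff $0$.

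Suppose that the formula is false, and take any profile whose outcome reaches $\bot_0$. Player $e$ sees only vertices, so her choices define an existential strategy. Hence there is a path, consistent with her choices, that ends at $v_C$ for a false clause $C$. Each of $d_0,d_1$ can force this path alone.

Along this path, the literal players of $C$ never have more than one action, and they send no message. Player $C$ therefore has the same observations in both cases, and chooses the same sink $g_i$. So $d_i$ has a profitable deviation. ∎
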